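\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\unif}{\mathrm{unif}}

\begin{document}

\title{Relatively-Secure LLM-Based Steganography against Size-Limited Detectors: A Square-Root Law above the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relatively-secure steganography raises the entropy of a large language model (LLM) to embed more bits, on the premise that the eavesdropper is too weak to notice. Existing formulations represent this premise by a divergence budget. We model the weakness itself: the detector is any program of at most $B$ bits, and we ask how far the payload can exceed the entropy of the cover. For $T$ independent texts from any full-support LLM, one convex program over a single text bounds the optimal excess from both sides, up to polynomial changes in detector size and slack. We then show that hardness of distillation yields payload. If no program roughly $K$ times as large as the detector and the texts together estimates the log-likelihood of a text within $\sigma\ge1$ nats on average, then an excess of order $\sigma\min\{T,\sqrt{KT}\}$ is achievable at any fixed security level. An unrestricted detector allows only order $\sqrt T$. Against time-bounded detectors, the embedding takes polynomial time, given polynomial advice. The factor $\sqrt K$ cannot be improved in general. For $N$-state models whose rows are random permutations of a fixed nonuniform distribution, and $B\le N$, the average optimal excess in one text of $m$ tokens is of order $\min\{m,\sqrt{mN/B}\}$, for $m$ up to a small power of $N$. For one-token replies in these models we find the exact limiting rate when $BT/N$ converges and $T$ grows as at most a small power of $N$.
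\end{abstract}

\section{Introduction}

In the prisoners' problem \cite{simmons}, Alice hides a message for Bob in an ordinary-looking text, and an eavesdropper, Eve, tries to tell whether she has done so. When the cover comes from a large language model (LLM), the encrypted message can serve as the randomness that selects the tokens \cite{ziegler}. Provably secure schemes of this kind \cite{meteor,dewitt,pang} reproduce the distribution of the LLM. Their payload is therefore at most its entropy, which is often small.

Near-imperceptible and relatively-secure steganography \cite{dai,shen,od} give up exact reproduction. Huang, Tian, Narayanan and Zheng \cite{cmdp} motivate this by an Eve of limited computational power. They maximize the entropy of the stego-text under a budget $b$ on the cumulative total variation from the LLM, and solve the resulting constrained Markov decision process (CMDP) for small finite-state models. Eve's limitation does not appear in that optimization, and \cite{od} explicitly leaves aside the relation between the budget and detectability. Moreover, an Eve who can evaluate the likelihood under the LLM holds the gain over $T$ independent texts to $O(\sqrt T)$. The basic question behind this line of work is thus unanswered: how many additional bits does a weak Eve allow?

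We study this question when Eve's weakness is the size of her model. Her detector is any program of at most $B$ bits. It may be designed with full knowledge of the LLM and of Alice's scheme, it reads everything Alice sends, and its running time is unrestricted. Security at level $\delta$ means that each such detector is no more alarmed than it would be by some source at relative entropy $\delta$ from the cover, up to a small slack. For full-support LLMs we prove the following.

\begin{enumerate}
\item For $T$ independent texts, the optimal excess over the cover entropy is bounded above and below by the same single-text convex program, with polynomially changed size and slack parameters. Its dual is a bias--variance tradeoff for estimating the log-likelihood with small programs (Theorem~\ref{thm:reduce}).
\item Suppose that programs roughly $K$ times as large as the detector and the texts together cannot estimate the log-likelihood within $\sigma\ge1$ on average. Then $T$ independent texts carry an excess of $\frac\sigma8\min\{T,\sqrt{\delta TK}\}$ nats. Against time-bounded detectors there is a polynomial-time scheme with advice (Theorem~\ref{thm:sqrt}). This is our main result, and its dependence on $\delta$, $T$ and $K$ is optimal.
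\item In the $N$-state model of \cite{cmdp}, limiting Eve to $B$ bits adds only $O(\sqrt{\delta TmN/B})$ to the usual upper bound for $T$ texts of $m$ tokens. This assumes a fixed vocabulary, bounded token surprisal, boundedly many expected returns to a state, and $B$ at least about $\sqrt{mN}+m\log N$ (Theorem~\ref{thm:upper}). For randomly permuted rows, this order is attained on average by a single text of up to $N^\alpha$ tokens, for some $\alpha>0$, until the trivial bound $O(m)$ takes over (Theorem~\ref{thm:long}).
\item For one-token replies in the random model, with $T\le N^{1/9}$ growing and $BT/N$ converging, we find the exact limiting rate (Theorem~\ref{thm:exact}). For moderately biased binary rows it is approached by the CMDP policy of \cite{cmdp} with budget $b=\sqrt{\delta N/(BT\log2)}$.
\end{enumerate}

Relative entropy was proposed as a security measure by Cachin \cite{cachin}, and computational security by Hopper, Langford and von Ahn \cite{hopper}. The classical square-root laws \cite{filler,ker} limit the whole payload of an imperfect embedding; here the law governs the part above the entropy. Anwar et al.\ \cite{anwar} formalize steganography through the information that limited observers can use. That a source can seem to have more entropy than it has is the idea of pseudoentropy \cite{hill,bsw}, which Vadhan and Zheng \cite{vz} characterize by hardness of sampling. We are not aware of earlier work that determines the order of the excess payload in terms of detector size and text length.

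Several tools are borrowed. The duality in Theorem~\ref{thm:reduce} is that of regularized maximum entropy \cite{dudik}, and its reduction to one text is related to the analysis of product distributions in \cite{mpv}. Theorem~\ref{thm:sqrt} uses a variance-sensitive form of Impagliazzo's hard-core argument \cite{imp}, Maurey's sampling method \cite{pisier}, and a logarithmic form of Yao's hybrid argument \cite{yao}. The detector in Theorem~\ref{thm:upper} uses the majority random access code \cite{almo} and is close in spirit to the attacks on pseudoentropy in \cite{ps}. Theorem~\ref{thm:long} adapts the correlation shift of Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} to a walk on the state graph.

\section{Preliminaries}

\subsection{LLM-based Steganography}

Logarithms are natural and entropies are in nats. A \emph{text} is a string of fixed length over a set $\mathcal X=\{0,\dots,n-1\}$ of $n\ge2$ tokens. An LLM defines a distribution $P$ on the set $\Y$ of texts, with arbitrary dependence among the tokens. We assume full support and write
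\[
\ell(y)=-\log P(y)\le L,\qquad L\ge1 .
\]
Then $|\Y|\le e^L$, and a text can be stored in $O(L)$ bits. An innocent sender transmits $T\ge1$ independent texts, with law $P^T$.

Alice uses a law $\mathbf Q$ on $\Y^T$, not necessarily a product. As in \cite{cmdp}, we measure her payload by $H(\mathbf Q)$. No message that is independent of the key and recoverable from the texts and the key has larger entropy. Arithmetic coding with the next-token probabilities of $\mathbf Q$ attains this payload in expectation, apart from the overhead of terminating the code.

\subsection{State Space Model}

In an $(n,k)$ model the state is the string of the last $k$ tokens, so there are $N=n^k$ states. State $s$ emits a token with distribution $p_s$, called its \emph{row}. A text consists of a uniformly random initial state $S_0$, the prompt, followed by $m$ tokens, emitted from states $S_0,\dots,S_{m-1}$.

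In the \emph{random model with profile $q$}, the rows are $p_s=\pi_sq$. Here $q$ is a fixed nonuniform distribution on $\mathcal X$ of full support, the $\pi_s$ are independent uniform permutations of $\mathcal X$, and $(\pi q)(i)=q(\pi^{-1}i)$.

\subsection{A Variational Formula}

For a distribution $P_0$ on a finite set and $d>0$, the Donsker--Varadhan formula and convex duality give \cite{evar}
\begin{equation}\label{eq:dv}
\max_{D(Q'\|P_0)\le d}\E_{Q'}f=\inf_{\lambda>0}\frac{d+\log\E_{P_0}e^{\lambda f}}{\lambda}.
\end{equation}
For $P_0=P$, let $\rho_d(f)$ be this value minus $\E_Pf$. The functional $\rho_d$ is subadditive, positively homogeneous and unchanged by adding a constant to $f$. For fixed $f$, we have $\rho_d(f)\sim\sqrt{2d\Var_Pf}$ as $d\to0$.

\begin{lemma}\label{lem:crit}
Let $\epsilon_1\ge0$ and $\epsilon_2>0$. If $\lambda(\E_Qf-\epsilon_1)-\log\E_{P_0}e^{\lambda f}\le d$ for all $0<\lambda\le d/\epsilon_2$, then $\E_Qf$ exceeds \eqref{eq:dv} by at most $\epsilon_1+\epsilon_2$.
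\end{lemma}
\begin{proof}
For $\lambda\le\lambda_0=d/\epsilon_2$, the ratio in \eqref{eq:dv} is at least $\E_Qf-\epsilon_1$. Since $\lambda^{-1}\log\E_{P_0}e^{\lambda f}$ is nondecreasing, for $\lambda>\lambda_0$ the ratio is at least $\lambda_0^{-1}\log\E_{P_0}e^{\lambda_0f}\ge\E_Qf-\epsilon_1-\epsilon_2$.
\end{proof}

\section{Problem Formulation}

\subsection{Detectors and Security}

Fix a universal machine with self-delimiting programs and polynomial simulation overhead. The integers $n,k,T$ and the text length are given to it for free. We write $c_0$ for a sufficiently large constant depending only on the machine. A \emph{$B$-bit detector} is a rational-valued function $\phi:\Y^T\to[0,1]$ computed by a program of at most $B$ bits; its value is the probability of an alarm. A \emph{$B$-bit scorer} is such a function on $\Y$. There are at most $2^B$ of each. Everything a detector knows about the LLM counts toward its size.

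\begin{definition}
Let $\delta>0$ and $0<\epsilon\le1$. The law $\mathbf Q$ is \emph{$(\delta,\epsilon)$-secure against $B$ bits} if for every $B$-bit detector $\phi$ there is a law $\mathbf Q'$ with
\[
D(\mathbf Q'\|P^T)\le\delta\qquad\text{and}\qquad\E_{\mathbf Q}\phi\le\E_{\mathbf Q'}\phi+\epsilon .
\]
The \emph{optimal excess payload} $\Delta(B)$ is the maximum of $H(\mathbf Q)-TH(P)$ over all such $\mathbf Q$.
\end{definition}

By Pinsker's inequality, the \emph{advantage} $\E_{\mathbf Q}\phi-\E_{P^T}\phi$ is then at most $\sqrt{\delta/2}+\epsilon$. Without the size limit and the slack, the definition is equivalent to $D(\mathbf Q\|P^T)\le\delta$, by separation of convex sets. In that case the excess is at most $T\rho_{\delta/T}(\ell)\sim\sqrt{2\delta T\Var_P\ell}$, because entropy is at most cross-entropy. This is the baseline for our results.

\subsection{The Reduced Formulation}

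Consider the following convex problem over distributions $Q$ of one text:
\begin{align*}
\mathbf R(B,d,\epsilon):\quad\max_Q\ &\ H(Q)-H(P)\\
\text{subject to}\ &\ \E_Qf-\E_Pf\le\rho_d(f)+\epsilon\quad\text{for every $B$-bit scorer }f .
\end{align*}
Denote its value by $\Gamma(B,d,\epsilon)$.

\begin{theorem}\label{thm:reduce}
Let $B^+=B+c_0T^3L^2/\epsilon^2$.
\begin{enumerate}
\item If $\mathbf Q$ is $(\delta,\epsilon)$-secure against $B$ bits, then the average $\bar Q$ of its $T$ marginals is feasible for $\mathbf R(B-c_0,\delta/T,\epsilon)$, and $H(\mathbf Q)\le TH(\bar Q)$.
\item If $Q$ is feasible for $\mathbf R(B^+,\delta/T,\epsilon/(3T))$, then $Q^T$ is $(\delta,\epsilon)$-secure against $B$ bits.
\end{enumerate}
Consequently,
\[
T\,\Gamma\big(B^+,\tfrac\delta T,\tfrac{\epsilon}{3T}\big)\le\Delta(B)\le T\,\Gamma\big(B-c_0,\tfrac\delta T,\epsilon\big).
\]
Moreover, let $f_j$ range over the $B$-bit scorers, and put $g=\sum_jw_jf_j$ and $P_g\propto e^{-g}$. Then
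\begin{equation}\label{eq:dual}
\Gamma(B,d,\epsilon)=\min_{w\ge0}\Big\{D(P\|P_g)+\sum_jw_j\big(\rho_d(f_j)+\epsilon\big)\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:reduce}. Formula \eqref{eq:dual} can be read informally as follows. Eve would like to use the ensemble $g$ in place of $\ell$, but can store only one member. She draws $f_j$ with probability proportional to $w_j\sqrt{\Var_Pf_j}$ and reweights it. This gives an unbiased estimate of $g$ with variance $V=(\sum_jw_j\sqrt{\Var_Pf_j})^2$ under $P$. The excess is then about $TD(P\|P_g)+\sqrt{2\delta TV}$. Bias in her estimate of the likelihood gives Alice a linear gain, and variance gives her a square-root gain.

\section{A Square-Root Law for General LLMs}

The next theorem bounds the excess from below by the error of the best small approximation to the log-likelihood.

\begin{theorem}\label{thm:sqrt}
Let $\delta,\epsilon\in(0,1]$ and $\sigma>0$, let $K$ be a positive integer, and put
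\[
B_1=B+c_0\Big(TL+\log\big(2+\tfrac{K}{\delta\epsilon\sigma}\big)\Big).
\]
Suppose that $\E_P|\ell-g|\ge\sigma$ for every $g:\Y\to\mathbb Q$ computed by a program of at most $KB_1$ bits. Then
\begin{equation}\label{eq:main}
\Delta(B)\ge\frac\sigma8\min\big\{T,\ \sigma T,\ \sqrt{\delta TK}\big\}.
\end{equation}
Furthermore, for every time bound $t_0$ there is a next-token policy with the following properties.
\begin{enumerate}
\item Its excess payload is at least the right side of \eqref{eq:main} minus $\epsilon$.
\item Every $B$-bit detector running in time $t_0$ has advantage at most $\sqrt{\delta/2}+\epsilon$.
\item It is computed with time, advice and number of LLM calls polynomial in $t_0,B,n,T,L,K,1/\delta,1/\epsilon$ and $1/\sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sqrt}. When Eve is large enough to hold the texts she reads, $B_1=O(B)$ apart from the logarithmic term. Then $K$ is, up to a constant, the ratio between a size at which distillation still fails and the size of her detector. For $\sigma\ge1$, Alice gains $\sigma/8$ nats on every text as long as $T\le\delta K$. After that the square-root law applies, with the extra factor $\sqrt K$. The slack $\epsilon$ enters only through its logarithm, so it is not the source of the gain.

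The scheme draws each text from
\[
Q(y)=P(y)\big(1+\beta\psi(y)\big),\qquad\psi=\mathrm{clip}\big(2(\ell-c-g)/\sigma\big),
\]
where clip truncates to $[-1,1]$ and $c+g$ is a penalized regression of $\ell$ on small programs. Alice thus prefers the texts that are more surprising to the LLM than small models expect them to be.

\section{Optimal Payload for Finite-State LLMs}

\subsection{An Upper Bound for Every Model}

For an $(n,k)$ model, let $\vartheta=\max_{s,i}(-\log p_s(i))$. Let $G$ be the maximum over $s$ of the expected number of $t\in\{0,\dots,m-1\}$ with $S_t=s$, given $S_0=s$. If no token has probability above $r<1$, then
\begin{equation}\label{eq:G}
G\le\sum_{t<m}r^{\min(t,k)}\le\frac1{1-r}+mr^k .
\end{equation}

\begin{theorem}\label{thm:upper}
Consider any $(n,k)$ model of full support. Suppose that $\delta\le T$, $\epsilon\le\sqrt{\delta/(Tm)}$, and $c_0\big(\sqrt{mnN}+m\log(nN)\big)\le B\le nN$. Then
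\[
\Delta(B)\le T\rho_{\delta/T}(\ell)+27\,\vartheta\sqrt{\delta\,G\,Tm\,\frac{nN}{B}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Eve stores one bit for each group of about $nN/B$ transition probabilities, and uses these bits to form an unbiased estimate of the log-likelihood.

This shows that Theorem~\ref{thm:sqrt} is tight. Take the random model with $m=1$ and fix a function $g$. The events
\[
|\ell(s,0)-g(s,0)|\ge\tfrac12\log(q_{\max}/q_{\min})
\]
are independent over $s$, and each has probability at least $1/n$. By Hoeffding's inequality, at least $N/(2n)$ of them occur, except with probability $e^{-N/(2n^2)}$. A union bound over programs shows that, with probability tending to one as $k\to\infty$, the hypothesis of Theorem~\ref{thm:sqrt} holds with a constant $\sigma=\sigma(q)>0$ whenever $KB_1\le N/(2n^2)$. Also $G=1$ and $T\rho_{\delta/T}(\ell)\le\vartheta\sqrt{\delta T/2}$. When $B_1=O(B)$ and both theorems apply, they and the trivial bound $T\log n$ give $\Delta(B)=\Theta(\min\{T,\sqrt{\delta TK}\})$ with $K=\Theta(N/B)$.

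\subsection{One Long Text}

In the random model the same law holds within a single text, whose tokens are dependent.

\begin{theorem}\label{thm:long}
For every profile $q$ there are constants $\alpha,c,C>0$ such that the following holds for all large $k$. Let $T=1$, $2\le m\le N^\alpha$, $\epsilon=1/m$, $1/m\le\delta\le1$ and $1\le B\le N$. Then, averaging over the random model,
\[
c\min\Big\{m,\sqrt{\delta mN/B}\Big\}\le\E\,\Delta(B)\le C\min\Big\{m,\sqrt{\delta mN/B}\Big\}.
\]
The upper bound holds for every realization of the model.
\end{theorem}

The proof is in Appendix~\ref{app:long}. In this range, a constant average gain per token is possible precisely when $Bm=O(\delta N)$.

\subsection{Exact Solution for One-Token Replies}

For a distribution $a$ on $\mathcal X$ and a distribution $\nu$ on permutations, let $a^\nu=\sum_\pi\nu(\pi)\,\pi a$. Define
\[
\eta(a)=\sup_{\nu\ne\unif}\frac{D(a^\nu\|q^\nu)}{D(\nu\|\unif)} .
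\]
This function is convex and lower semicontinuous, and $\eta(q)=0$.

\begin{theorem}\label{thm:exact}
Consider the random model with profile $q$ and $m=1$, and fix $\delta,\tau>0$. Let $k\to\infty$ and $T\to\infty$ with $T\le N^{1/9}$, $\epsilon=T^{-2}$ and $BT\log2/N\to\tau$. Then, in probability,
\[
\frac{\Delta(B)}T\longrightarrow\max\big\{H(a)-H(q):\ \eta(a)\le\delta/\tau\big\}.
\]
The limit is approached by the policies that replace each row $\pi_sq$ by $\pi_sa$, with $\eta(a)<\delta/\tau$. If $n=2$ and $|q(0)-q(1)|\le1/\sqrt6$, then $\eta(a)=\|a-q\|_1^2$ whenever $H(a)\ge H(q)$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. In the binary case just described, the constraint reads $\|a-q\|_1\le\sqrt{\delta/\tau}$, and its left side is the cost function of \cite{cmdp}. All rows have the same profile, so by concavity the CMDP spends its budget equally at all states. Its solution with $b=\sqrt{\delta/\tau}$ therefore has the optimal limiting rate. In this model the budget is determined by the security level, the amount of text, and the sizes of the LLM and the detector.

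\section{Conclusion}

We have given relative security an operational meaning in terms of the size of Eve's detector. For independent texts, the failure of small programs to approximate the log-likelihood implies a secure payload above the entropy. The guaranteed excess grows as the square root of the size ratio until it becomes linear in the number of texts, and finite-state models show that this dependence is optimal.

The hypothesis of Theorem~\ref{thm:sqrt} is verified here only for a random model, and we make no claim about a particular trained LLM. The advice in that theorem is shown to exist, but we give no efficient way to find it. For one long dependent text, matching bounds are proved only on average over the random model. Extending them to all rapidly mixing LLMs that are hard to distill remains open.

\section*{AI Use Disclosure}

This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

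\appendices

\section{Proof of Theorem \ref{thm:reduce}}\label{app:reduce}

Let $d=\delta/T$ and $\mathcal B=\{Q':D(Q'\|P)\le d\}$.

\emph{1) Converse.} For a $(B-c_0)$-bit scorer $f$, the function $\phi=\frac1T\sum_tf(y_t)$ is a $B$-bit detector. Let $\mathbf Q'$ be the law provided by the definition of security, and $\bar Q'$ its average marginal. Since $P^T$ is a product, superadditivity and convexity of relative entropy give $\bar Q'\in\mathcal B$. Hence
\[
\E_{\bar Q}f\le\E_{\bar Q'}f+\epsilon\le\E_Pf+\rho_d(f)+\epsilon .
\]
Subadditivity and concavity of entropy give $H(\mathbf Q)\le TH(\bar Q)$.

\emph{2) Achievability.} Fix a $B$-bit detector $\phi$ and put $\epsilon'=\epsilon/(3T)$. For $Q'\in\mathcal B$ define
\[
f_{Q'}(y)=\frac1T\sum_{t=1}^T\E\,\phi(Y_1,\dots,Y_{t-1},y,Y'_{t+1},\dots,Y'_T),
\]
where the $Y_j\sim Q$ and $Y_j'\sim Q'$ are independent. Replacing one coordinate at a time gives
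\begin{equation}\label{eq:hyb}
\E_{Q^T}\phi-\E_{Q'^T}\phi=T(\E_Qf_{Q'}-\E_{Q'}f_{Q'}).
\end{equation}
The set $\mathcal B$ is compact and convex, and $f_{Q'}$ is continuous in $Q'$. The map $Q'\mapsto\arg\max_{Q''\in\mathcal B}\E_{Q''}f_{Q'}$ therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $Q'$. Write $f=f_{Q'}$, so that $\E_{Q'}f=\max_{Q''\in\mathcal B}\E_{Q''}f$.

Replace the average defining $f$ by an empirical average over $O(L/\epsilon'^2)$ samples of $t$ and of the other texts. By Hoeffding's inequality and $|\Y|\le e^L$, some sample gives a function $\hat f$ with $\|\hat f-f\|_\infty\le\epsilon'$. Storing the sample takes $O(TL^2/\epsilon'^2)$ bits, so $\hat f$ is a $B^+$-bit scorer. Feasibility of $Q$ gives
\[
\E_Qf\le\E_Q\hat f+\epsilon'\le\max_{Q''\in\mathcal B}\E_{Q''}\hat f+2\epsilon'\le\E_{Q'}f+3\epsilon'.
\]
Thus \eqref{eq:hyb} is at most $\epsilon$, and $D(Q'^T\|P^T)\le\delta$.

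\emph{3) Duality.} Problem $\mathbf R$ has finitely many affine constraints, and $P$ satisfies them strictly, so strong duality holds. For multipliers $w\ge0$,
\[
\max_Q\{H(Q)-\E_Qg\}+\E_Pg-H(P)=\log\sum_ye^{-g(y)}+\E_Pg-H(P)=D(P\|P_g).
\]
This gives \eqref{eq:dual}.\hfill$\square$

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}

Write $\|\cdot\|$ for the norm of $L^2(P)$, and set
\[
\gamma=\frac{\delta}{8T},\qquad\beta=\frac14\min\big\{1,\sigma,\sqrt{\delta K/T}\big\}.
\]
Taking $g=0$ in the hypothesis shows that $\sigma\le L$. Let $\mathcal G$ be the finite set of functions $\Y\to[-1,1]$ computed by programs of at most $B+c'(TL+\log\frac1{\delta\epsilon})$ bits. The constant $c'$ is chosen to accommodate the programs in Steps 3 and 4, and $c_0$ is large compared with $c'$.

\emph{1) A direction that small programs cannot see.} We construct $\psi:\Y\to[-1,1]$ with
\begin{equation}\label{eq:psi}
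\E_P\psi=0,\qquad\E_P[\psi\ell]\ge\frac{3\sigma}4,\qquad|\E_P[\psi f]|\le\frac{\|f\|+\gamma}{\sqrt K}\quad\text{for all }f\in\mathcal G .
\end{equation}
Let $h$ be the convex function with $h(0)=0$ and $h'(x)=\mathrm{clip}(2x/\sigma)$. For real weights $w_f$, put $g=\sum_{f\in\mathcal G}w_ff$ and $A=\sum_f|w_f|(\|f\|+\gamma)$. Choose the weights and $c\in\mathbb R$ to minimize
\[
\E_Ph(\ell-c-g)+A/\sqrt K .
\]
The objective is continuous and coercive, so a minimizer exists. Put $e=\ell-c-g$ and $\psi=h'(e)$. Optimality in $c$ and in each $w_f$ gives the first and third parts of \eqref{eq:psi}. Optimality under a common rescaling of the weights gives $\E_P[\psi g]=A/\sqrt K$.

Comparison with $w=0$, $c=0$ shows that $A\le L\sqrt K$, so $\|g\|_\infty\le L\sqrt K/\gamma$. Since $\E_P\psi=0$, the function $e$ is neither everywhere positive nor everywhere negative. Hence $|c|\le2L\sqrt K/\gamma$.

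Draw $K$ members of $\mathcal G$ independently, with probabilities $|w_f|(\|f\|+\gamma)/A$. Let $g_K$ be the average of the corresponding functions $\mathrm{sign}(w_f)Af/(\|f\|+\gamma)$; if $A=0$, let $g_K=0$. Each of these functions has expectation $g$ over the draw and norm at most $A$. So some outcome satisfies $\|g_K-g\|\le A/\sqrt K$.

The $K$ coefficients of $g_K$ are at most $L/\gamma$ in absolute value. Round them and $c$ so that $c+g_K$ changes by at most $\sigma/8$ everywhere. This takes $O(\log(2+LK/(\gamma\sigma)))$ bits per coefficient, so the rounded function has a program of at most $KB_1$ bits. The hypothesis now gives
\[
\E_P|e|+A/\sqrt K\ge7\sigma/8 .
\]
Since $xh'(x)\ge|x|-\sigma/8$ for all $x$, we get $\E_P[\psi\ell]=\E_P[\psi e]+A/\sqrt K\ge3\sigma/4$. This proves \eqref{eq:psi}.

\emph{2) Payload.} Let $Q=P(1+\beta\psi)$. Then $D(Q\|P)\le\chi^2(Q\|P)\le\beta^2$, and so
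\[
H(Q)-H(P)=\beta\,\E_P[\psi\ell]-D(Q\|P)\ge\tfrac34\beta\sigma-\beta^2\ge\tfrac12\beta\sigma .
\]
Multiplying by $T$ gives the right side of \eqref{eq:main}.

\emph{3) Security.} Draw $2T$ independent texts $Y_t^+,Y_t^-$ from $P$. Given these, draw independent signs $U_t$ with means
\[
\mu_t=\beta\big(\psi(Y_t^+)-\psi(Y_t^-)\big)\in[-\tfrac12,\tfrac12],
\]
and let $Y_t=Y_t^{U_t}$. Since $\E_P\psi=0$, the $Y_t$ are independent with law $Q$.

Fix a $B$-bit detector $\phi$ and $0<\lambda\le\delta/\epsilon$. Let $V_t$ be the average of
\[
\exp\big(\lambda\phi(Y_1,\dots,Y_t,Y_{t+1}^{u_{t+1}},\dots,Y_T^{u_T})\big)
\]
over all signs $u_{t+1},\dots,u_T$. Then $\E\log V_T=\lambda\E_{Q^T}\phi$, while Jensen's inequality gives $\E\log V_0\le\log\E_{P^T}e^{\lambda\phi}$.

Let $V_t^\pm$ be $V_t$ with $Y_t^\pm$ in position $t$, and let $z_t=\frac12\log(V_t^+/V_t^-)$. Since $V_{t-1}=(V_t^++V_t^-)/2$,
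\[
\log(V_t/V_{t-1})=U_tz_t-\log\cosh z_t .
\]
The variable $z_t$ is a function of the $2T$ texts and of $U_1,\dots,U_{t-1}$. Put $\bar z_t=\mathrm{clip}(z_t)$. Because $|\mu_t|<\tanh1$, clipping $z$ does not decrease $\mu_tz-\log\cosh z$. Also $\log\cosh z\ge z^2/3$ on $[-1,1]$. With $r^2=\E\bar z_t^2$, it follows that
\begin{equation}\label{eq:inc}
\E\log(V_t/V_{t-1})\le\E[\mu_t\bar z_t]-r^2/3 .
\end{equation}

Condition on $Y_1,\dots,Y_{t-1}$ and on the pairs after $t$. These are independent of $(Y_t^+,Y_t^-)$, and $\bar z_t$ is antisymmetric in that pair. Hence $\E[\mu_t\bar z_t]=2\beta\,\E[\psi(Y_t^+)\bar z_t]$.

Now condition on $Y_t^-$ as well, and view $\bar z_t$ as a function of $Y_t^+$. It is within $\gamma$ of a member of $\mathcal G$, whose program stores $\phi$, $t$, an approximation of $\lambda$, and at most $2T$ texts. By \eqref{eq:psi}, the conditional mean of $\psi(Y_t^+)\bar z_t$ is at most $\|\bar z_t\|/\sqrt K+3\gamma$. Averaging and using Jensen's inequality, we bound \eqref{eq:inc} by
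\[
\frac{2\beta r}{\sqrt K}+6\beta\gamma-\frac{r^2}3\le\frac{3\beta^2}K+6\beta\gamma\le\frac{3\delta}{8T}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:ev}
\lambda\E_{Q^T}\phi-\log\E_{P^T}e^{\lambda\phi}\le\delta .
\end{equation}
By Lemma~\ref{lem:crit} with $\epsilon_1=0$ and $\epsilon_2=\epsilon$, the law $Q^T$ is secure. This proves \eqref{eq:main}.

\emph{4) Time-bounded detectors.} Here we need \eqref{eq:ev} only for $\lambda=\sqrt{8\delta}<3$. Hoeffding's lemma then bounds the advantage by $\delta/\lambda+\lambda/8=\sqrt{\delta/2}$.

For this $\lambda$, the terms averaged in $V_t^\pm$ lie in $[1,e^3]$. Replace the full average by an average over $O(\gamma^{-2})$ pairwise independent uniform sign strings, generated from a seed of $O(T+\log(1/\gamma))$ bits. For each value of the conditioned texts, some seed approximates $\bar z_t$ within $\gamma$ in $L^2(P)$, which is all that Step 3 uses. So if $\phi$ runs in time $t_0$, Steps 1--3 remain valid with $\mathcal G$ restricted to programs obeying a fixed polynomial time bound.

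It remains to compute the policy. For a prefix $x$, let $v(x)=\E_P[1+\beta\psi\mid x]\in[\frac34,\frac54]$. The next-token probabilities of $Q$ are proportional to $P(i\mid x)\,v(xi)$. Fix a small $\zeta>0$.

The functions sampled in Step 1 are bounded by $L\sqrt K/\gamma$. By Hoeffding's inequality and a union bound over $\Y$, an average of polynomially many of them is uniformly within $\sigma\zeta/4$ of $g$. This computes $\psi$ within $\zeta/2$. Next, there are fewer than $2e^L$ prefixes. By the same inequality, some $O(L/\zeta^2)$ fixed random strings, used to draw continuations from the LLM, estimate $v(x)$ within $\zeta$ for every $x$.

The advice consists of these strings, the sampled programs and their coefficients, and $c$. A text has at most $2L$ tokens, so the resulting policy gives each element of $\Y^T$ a probability within a factor $e^{O(TL\zeta)}$ of its probability under $Q^T$. Take $\zeta$ to be a small multiple of $\epsilon/(TL)^2$. Then the entropy and the advantage each change by at most $\epsilon$.\hfill$\square$

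\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Index the $nN$ transitions by $j=(s,i)$, and let $\ell_j=-\log p_s(i)\in[0,\vartheta]$. If text $y$ uses transition $j$ exactly $c_j(y)$ times, then $\ell(y)=\log N+\sum_jc_j(y)\ell_j$. Put $d=\delta/T\le1$.

\emph{1) A small unbiased estimator.} Choose an odd integer $w$ with $4nN/B\le w\le6nN/B$. Split the transitions into groups of size $w$, padding the last group. Draw independent signs $\chi_j$ with means $\ell_j/\vartheta$. Independently, draw a uniform sign vector $(\xi_j)_{j\in I}$ for each group $I$, so that the vectors of any $m$ groups are independent. A random polynomial over a binary field does this with a seed of $O(m(w+\log(nN)))$ bits.

Let $z_I=\mathrm{sign}\sum_{j\in I}\xi_j\chi_j$. For $j\in I$,
\[
\E[z_I\xi_j\mid\chi]=\gamma_w\chi_j,\qquad\gamma_w=2^{1-w}\binom{w-1}{(w-1)/2}\ge\frac1{\sqrt{2w}} .
\]
Put $A=\vartheta/\gamma_w\le\vartheta\sqrt{12nN/B}$ and
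\[
F(y)=\log N+A\sum_Iz_I\sum_{j\in I}c_j(y)\xi_j .
\]
Write $\E_\omega$ for the expectation over $\xi$ and $\chi$. Then $\E_\omega F=\ell$. Moreover $F=\log N+Am(2f-1)$ for a scorer $f$ that stores only $w$, the seed and the bits $z_I$. Our assumption on $B$ makes its size at most $B-c_0$.

For a secure $\mathbf Q$, Theorem~\ref{thm:reduce} and $H(\bar Q)\le\E_{\bar Q}\ell$ give
\begin{equation}\label{eq:up}
H(\bar Q)-H(P)\le\E_\omega[\E_{\bar Q}F-\E_PF]\le\rho_d(\ell)+\E_\omega\rho_d(F-\ell)+2Am\epsilon .
\end{equation}

\emph{2) The noise term.} Fix $y$. It involves at most $m$ groups, so their contributions $F_I$ to $F(y)$ are independent. By symmetrization, and since $\cosh$ is even and convex,
\[
\E_\omega e^{\lambda(F_I-\E_\omega F_I)}\le\E_\omega\cosh(2\lambda F_I)=\E_\omega\cosh\Big(2\lambda A\sum_{j\in I}c_j\xi_j\Big)\le\exp\Big(2\lambda^2A^2\sum_{j\in I}c_j^2\Big).
\]
For $0\le t<m$, let $R_t$ count the $t'\in\{t,\dots,m-1\}$ with $S_{t'}=S_t$. Then $\sum_jc_j^2\le2\sum_tR_t$. Expanding $R_t^i$ over ordered times and applying the Markov property, as in Khas'minskii's lemma, gives $\E_PR_t^i\le i!\,G^i$.

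Choose $\lambda$ so that $4\lambda^2A^2m=d/(2G)$. By convexity,
\[
\E_P\E_\omega e^{\lambda(F-\ell)}\le\frac1m\sum_t\E_Pe^{dR_t/(2G)}\le\frac1{1-d/2}\le e^d .
\]
Since $\E_\omega\E_P(F-\ell)=0$, formula \eqref{eq:dv} and Jensen's inequality give
\[
\E_\omega\rho_d(F-\ell)\le2d/\lambda=A\sqrt{32dGm}.
\]
Also $2Am\epsilon\le2A\sqrt{dm}$ and $G\ge1$. Multiply \eqref{eq:up} by $T$ and use $(\sqrt{32}+2)\sqrt{12}<27$.\hfill$\square$

\section{Proof of Theorem \ref{thm:long}}\label{app:long}

Let $\theta=(p_s)_s$ denote the model and $u$ the uniform distribution on $\mathcal X$. Constants depend on $q$. We take $\alpha<1/6$ small enough and $k$ large enough for the estimates below. For every $\theta$, the $m$ token surprisals are i.i.d.\ under $P$, because all rows have the same profile. Hoeffding's lemma gives
\begin{equation}\label{eq:hoef}
\rho_d(\ell)\le\vartheta\sqrt{dm/2}.
\end{equation}

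\emph{1) Upper bound.} We always have $\Delta(B)\le m\log n$, which suffices if $B\le\delta N/m$. Otherwise $B\ge N/m^2$, and Theorem~\ref{thm:upper} applies. By \eqref{eq:G}, $G=O(1)$, and the bound follows from \eqref{eq:hoef}.

\emph{2) The scheme.} Put $\kappa=n\min_iq(i)\in(0,1)$ and write $p_s=\kappa u+(1-\kappa)p_s'$. Given $\theta$, declare each state \emph{free} with probability $\kappa$, independently. Each remaining state is \emph{fixed} and is assigned one token drawn from $p_s'$. Let $\mathsf C$ denote these data. For each free state draw a token
\[
U_s\sim u+\beta(u-p_s),
\]
where $0\le\beta\le1/n$ will be chosen later.

Run walks $W_1,\dots,W_M$ in succession. Each starts at an independent uniform state and ends after emitting $m$ tokens. It \emph{aborts} earlier if it is about to emit from the same state for a second time. A walk \emph{uses} the states from which it emits. At a fixed state it emits the assigned token. At a free state $s$ it emits $U_s$ if no earlier walk used $s$, and a new uniform token otherwise.

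Alice picks $J$ uniformly from $\{1,\dots,M\}$ and sends $W_J$, completed by the LLM if it aborted. Let $Q_\theta$ be the law of her text given $\theta$. We use two facts.
\begin{enumerate}
\item[(a)] If $\beta=0$, then $Q_\theta=P$. In this case the walks are i.i.d.\ given $(\theta,\mathsf C)$, with a law that depends only on $\mathsf C$.
\item[(b)] After averaging over $\theta$, the law of $(\mathsf C,W_1,\dots,W_M)$ does not depend on $\beta$. Indeed, given $\mathsf C$, the rows of the free states are still independent with mean $u$, so the $U_s$ are i.i.d.\ uniform.
\end{enumerate}
Under the law in (b), the assigned tokens are also i.i.d.\ uniform. So a single walk emits i.i.d.\ uniform tokens until it aborts. Two given length-$k$ windows of a uniform string agree with probability $1/N$, even if they overlap. A walk therefore aborts with probability at most $m^2/N$.

\emph{3) Two walks rarely overlap.} We claim that, under the law in (b), the expected number of states used by both of two walks $W,W'$ is at most $c_1m^2/N$.

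Condition on $W$, and let $\mathcal A$ be the set of states it uses. This does not change the law of the set of free states, since the emitted token is uniform at states of either kind. Until $W'$ meets $\mathcal A$ or aborts, its tokens are i.i.d.\ uniform. So it meets $\mathcal A$ with probability at most $m^2/N$.

Whenever $W'$ emits, each token has conditional probability at most $r=1-\kappa+\kappa/n<1$. Hence, $j$ steps after the first meeting, $W'$ is at any given state with conditional probability at most $r^{\min(j,k)}$. The steps $j\ge k/2$ contribute at most $m^2r^{k/2}\le1$ to the conditional expected overlap.

For $j<k/2$, the state of $W'$ contains the last $\lceil k/2\rceil$ tokens of the meeting state at a known offset. If no block of that length occurs twice in $W$, at most one state of $\mathcal A$ has this property. These steps then contribute at most $\sum_jr^j$. Finally, $W$ has a repeated block with probability at most $(m+k)^2/\sqrt N$, and the overlap never exceeds $m$. The expected overlap is thus at most
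\[
\frac{m^2}N\Big(1+\frac1{1-r}+\frac{m(m+k)^2}{\sqrt N}\Big),
\]
which proves the claim.

Set $M=\lfloor\kappa N/(4c_1m)\rfloor$. The walk $W_J$ uses at least $\frac34\kappa m$ free states in expectation. By the claim, it is the first user of at least $\frac12\kappa m$ free states in expectation.

\emph{4) Payload.} Let $\ell_u=-\frac1n\sum_i\log q(i)$, so that $\ell_u>\log n>H(q)$. Consider one step of $W_J$, and condition on $\mathsf C$, $J$, the earlier walks and the earlier steps. By (b), the law of these data does not depend on $\beta$. The expected surprisal of the step is:
\begin{itemize}
\item $\ell_u+\beta(\ell_u-H(q))$ at the first use of a free state;
\item $\ell_u$ at a later use of a free state;
\item independent of $\beta$ at a fixed state.
\end{itemize}
Each step of the completion has expected surprisal $H(q)$. Comparing with $\beta=0$ gives
\[
\E_\theta[\E_{Q_\theta}\ell-H(P)]\ge c_2\beta m,\qquad c_2=\kappa(\ell_u-H(q))/2 .
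\]

Given $(\theta,\mathsf C)$, the joint law of the walks has divergence at most $Mmn\beta^2$ from its law at $\beta=0$, because $\chi^2(u+\beta(u-p_s)\|u)\le n\beta^2$. The latter law is a product by (a). Superadditivity, convexity and data processing give $D(Q_\theta\|P)\le mn\beta^2$.

Let $g_\theta=H(Q_\theta)-H(P)=\E_{Q_\theta}\ell-H(P)-D(Q_\theta\|P)$. For $\beta\le c_2/(2n)$ we obtain $\E g_\theta\ge c_2\beta m/2$. By \eqref{eq:hoef}, $g_\theta\le\vartheta\sqrt n\,\beta m$ for every $\theta$. Since $\Delta(B)\ge0$ always,
\begin{equation}\label{eq:gain}
\E\Delta(B)\ge c_2\beta m/4,
\end{equation}
provided that $Q_\theta$ is insecure with probability at most $\zeta=c_2/(4\vartheta\sqrt n)$.

\emph{5) A short description of $\theta$ says little about the walk.} Let $Z$ be any function of $\theta$. Condition on $\mathsf C$ throughout this step, and order the free states. For a free state $s$, let $Z_s$ consist of $Z$ and the rows of the earlier free states. The $\chi^2$ bound and Pinsker's inequality give
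\[
I(Z_s;U_s)\le n\beta^2\,\E\big\|\E[p_s\mid Z_s]-u\big\|_1^2\le2n\beta^2I(Z_s;p_s).
\]
The pairs $(p_s,U_s)$ are independent. So the chain rule and data processing give
\[
I(Z;(U_s)_s)\le\sum_sI(Z_s;U_s)\le2n\beta^2H(Z).
\]
The walks depend on $Z$ only through the $U_s$, and they are independent by (a) and (b). Hence $\sum_jI(Z;W_j)\le2n\beta^2H(Z)$, and
\begin{equation}\label{eq:mi}
I(Z;W_J\mid\mathsf C,J)\le2n\beta^2H(Z)/M .
\end{equation}
By (a) and (b), the left side is the divergence of the law of $(\mathsf C,J,Z,W_J)$ from its law at $\beta=0$.

\emph{6) Security.} For a detector $\phi$, let $\phi^\circ=\phi(W_J)$ if $W_J$ did not abort, and $\phi^\circ=0$ otherwise. With subscripts indicating the value of $\beta$, define
\[
e(\theta)=\max\big\{\lambda\E_\beta[\phi^\circ\mid\theta]-\log\E_0[e^{\lambda\phi^\circ}\mid\theta]\big\}\ge0,
\]
where the maximum is over $B$-bit detectors and $0\le\lambda\le2\delta/\epsilon$. The expression is $1$-Lipschitz in $\lambda$.

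Take a maximizer and round $\lambda$ down to a multiple of $\zeta\delta/8$. Let $c$ be the resulting logarithmic term, rounded up to such a multiple. Then $Z=(\phi,\lambda,c)$ is a function of $\theta$ with $H(Z)\le B+O(\log m)$. It satisfies
\[
\E_0e^{\lambda\phi^\circ-c}\le1,\qquad\E_\beta[\lambda\phi^\circ-c]\ge\E e(\theta)-\zeta\delta/4 .
\]
The Donsker--Varadhan inequality and \eqref{eq:mi} give $\E e(\theta)\le\zeta\delta/4+2n\beta^2H(Z)/M$.

Choose $\beta=c_3\min\{1,\sqrt{\delta N/(mB)}\}$. We have $M=\Theta(N/m)$ and $\log m\le\delta N/m$, so a small constant $c_3$ makes $\E e(\theta)\le\zeta\delta/2$. By Markov's inequality, $e(\theta)>\delta$ with probability at most $\zeta/2$. Likewise, the abort probability given $\theta$ exceeds $\epsilon/2$ with probability at most $2m^3/N\le\zeta/2$.

Outside these two events, every $B$-bit detector satisfies
\[
\lambda(\E_{Q_\theta}\phi-\epsilon/2)-\log\E_Pe^{\lambda\phi}\le\delta\qquad\text{for }0<\lambda\le2\delta/\epsilon .
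\]
By Lemma~\ref{lem:crit}, $Q_\theta$ is then secure. The lower bound follows from \eqref{eq:gain}.\hfill$\square$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Here a text is a pair $(s,i)$. Put $d=\delta/T$. We have $L=O(\log N)$ and $B=\Theta(N/T)$, so $B^+=(1+o(1))B$.

\emph{1) Achievability.} By convexity of $\eta$ and continuity of $H$, it suffices to treat $a$ with $\eta(a)<\delta/\tau$. Choose $\eta'>\eta(a)$ and $\delta'$ with $\tau\eta'<\delta'<\delta$. Let $Q(s,i)=(\pi_sa)(i)/N$, so that $H(Q)-H(P)=H(a)-H(q)$.

For a fixed function $f:\Y\to\mathbb R$, we have $\E_Qf-\E_P(e^f-1)=\frac1N\sum_s\xi_s(\pi_s)$, where
\[
\xi_s(\pi)=\sum_i\Big[(\pi a)(i)f(s,i)-(\pi q)(i)\big(e^{f(s,i)}-1\big)\Big].
\]
For every $\nu$, $\E_\nu\xi_s\le D(a^\nu\|q^\nu)\le\eta'D(\nu\|\unif)$. The Gibbs variational formula then gives $\E e^{\xi_s(\pi_s)/\eta'}\le1$. By independence,
\[
\Pr\big[\E_Qf-\E_P(e^f-1)>\delta'/T\big]\le e^{-N\delta'/(T\eta')}=2^{-(\delta'/(\tau\eta')+o(1))B}.
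\]

Take a union bound over $f=\lambda f_0-c$, where $f_0$ is a $B^+$-bit scorer and $\lambda,c\in[0,3\delta T^2]$ are multiples of $T^{-2}$. There are at most $2^{(1+o(1))B}$ such functions. So with probability tending to one, none of them exceeds the threshold $\delta'/T$.

For an arbitrary $\lambda\le3\delta T^2$, put $c=\log\E_Pe^{\lambda f_0}$ and round both numbers down to the grid. This gives
\[
\lambda\E_Qf_0-\log\E_Pe^{\lambda f_0}\le\delta'/T+O(T^{-2})\le d .
\]
By Lemma~\ref{lem:crit} with $\epsilon_1=0$ and $\epsilon_2=\epsilon/(3T)$, $Q$ is feasible for $\mathbf R(B^+,d,\epsilon/(3T))$. By Theorem~\ref{thm:reduce}, $Q^T$ is secure.

\emph{2) Converse.} Take any sequence of realizations and of secure laws. Let $a_k$ be the law of $\pi_s^{-1}i$ when $(s,i)\sim\bar Q$. Then $H(\bar Q)-H(P)\le H(a_k)-H(q)$. It suffices to show that $\eta(a)\le\delta/\tau$ for every limit point $a$ of the $a_k$.

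Fix $\zeta>0$, a distribution $\nu\ne\unif$ with rational entries, and $v:\mathcal X\to\mathbb Q$. Write $D_\nu=D(\nu\|\unif)$. Let $r$ be a large constant such that $r\nu$ is integral. Given permutations $\pi_1,\dots,\pi_r$, a uniformly random sequence $\omega_1,\dots,\omega_r$ makes the empirical distribution of the $\omega_j^{-1}\pi_j$ equal to $\nu$ with probability at least $(r+1)^{-n!}e^{-rD_\nu}$. By random covering, there is a codebook that contains such a sequence for every input and whose indices take at most $r(D_\nu+\zeta/2)/\log2$ bits.

Before encoding, shuffle the $r$ coordinates uniformly and multiply each on the left by an independent uniform permutation. Undo both operations on the codeword. The encoder's input is independent of the shuffle, so each $\omega_j^{-1}\pi_j$ now has law exactly $\nu$.

Select a cyclic interval of $\gamma N$ states with a uniformly random start, where $\gamma N$ is the largest multiple of $r$ below $B\log2/(D_\nu+\zeta)$. Thus $\gamma T\to\tau/(D_\nu+\zeta)$. Encode the permutations of these states in blocks of $r$, using the same randomization for all blocks. Let $f(s,i)=v(\omega_s^{-1}i)$ on the selected states, and $f=0$ elsewhere.

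For large $k$, an affine rescaling of $f$ is a $(B-c_0)$-bit scorer. Theorem~\ref{thm:reduce}, formula \eqref{eq:dv} at $\lambda=1$, and $\log x\le x-1$ give
\[
\E_{\bar Q}f-\E_P(e^f-1)\le d+2\epsilon\|v\|_\infty .
\]
The average of the left side over the random choices is $\gamma[\E_{a_k^\nu}v-\E_{q^\nu}(e^v-1)]$. Multiply by $T$, pass to the limit, and take the supremum over $v$. We obtain $\tau D(a^\nu\|q^\nu)\le\delta(D_\nu+\zeta)$. Let $\zeta\to0$, and extend to all $\nu$ by continuity.

\emph{3) The binary case.} Describe a binary distribution by the difference of its two probabilities. Let $q$, $a$ and $\nu$ have parameters $x$, $y$ and $v$, where $|y|\le|x|\le1/\sqrt6$. Then $q^\nu$ and $a^\nu$ have parameters $vx$ and $vy$, and
\[
D(a^\nu\|q^\nu)=\int_{vy}^{vx}\frac{z-vy}{1-z^2}\,dz\le\frac{v^2(x-y)^2}{2(1-v^2/6)}=(x-y)^2\sum_{j\ge0}\frac{v^{2j+2}}{2\cdot6^j}.
\]
On the other hand,
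\[
D(\nu\|\unif)=\sum_{j\ge0}\frac{v^{2j+2}}{(2j+1)(2j+2)} .
\]
Since $2\cdot6^j\ge(2j+1)(2j+2)$ for all $j\ge0$, the ratio is at most $(x-y)^2$. It tends to this value as $v\to0$. Finally, $|x-y|=\|a-q\|_1$.\hfill$\square$

\end{document}
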